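\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}

\title{Global Convergence from Every Initial Parameter\\ for an ODENet and a ResNet of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence of the gradient method for ODENets of $(\alpha,\beta,\gamma)$-type, whose width does not depend on the number of training data. Let $n$ be the input dimension. For almost every data set of any size, and from every initial parameter including zero, the $L^2$ gradient flow converges exponentially and uniformly in depth to a parameter of zero loss. This holds for the network of Aizawa, Kimura and Matsui with the usual sigmoidal activation functions when certain hidden weights are kept at zero (none if $n=1$). It also holds, with all of $\alpha,\beta,\gamma$ trained, for a variant with $2n(n+1)$ hyperbolic tangent neurons per layer. For the original network with no weight frozen and any analytic non-polynomial activation function, we show that, for almost all data, every critical point has zero loss and the flow can fail only if the affine hidden maps degenerate. We deduce linear convergence of the mini-batch method for sufficiently deep ResNets of the same widths. The main tool is a Sard theorem for critical points at infinity in the space of parameters.
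\end{abstract}

\section{Introduction}\label{sec1}

A neural network is fitted to training data $\{(\xi^{(k)},F^{(k)})\}_{k=1}^K\subset\R^n\times\R^m$ by adjusting a design parameter $\omega$. If $y^{(k)}$ denotes the output for the input $\xi^{(k)}$, one applies the gradient method to the loss function
\begin{equation}\label{eq:loss}
E(\omega)=\frac12\sum_{k=1}^K|y^{(k)}-F^{(k)}|^2 .
\end{equation}
A universal approximation property (UAP) guarantees that good parameters exist. Since $E$ is neither convex nor coercive, it does not guarantee that the gradient method finds one.

A ResNet \cite{he} of depth $L$ repeats an update $x_{l+1}=x_l+L^{-1}f(x_l,\omega_l)$. Its limit as $L\to\infty$ is a controlled differential equation, called an ODENet \cite{chen}. Aizawa, Kimura and Matsui \cite{AKM} introduced the $(\alpha,\beta,\gamma)$-type ODENet
\begin{equation}\label{eq:akm}
x'=\beta(t)x+\gamma(t),\qquad y'=\alpha(t)\odot\bsigma(Ax),\qquad x(0)=\xi,\quad y(0)=0 .
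\end{equation}
Here $A$ is a fixed $m\times n$ matrix, $\bsigma$ applies an activation function $\sigma$ to each component, and $\odot$ is the componentwise product. They proved the UAP at width $n+m$ and derived a learning algorithm. In their experiments, which start from zero or nearly zero parameters, the loss decreases and the learned parameters are continuous in $t$. They left open whether the parameters converge to a global minimizer.

The convergence theorems that we know of for nonlinear ResNets and ODENets restrict the initial parameter, and most of them need layers that grow with $K$. Du et al.\ \cite{du}, Marion et al.\ \cite{marion} and Gao et al.\ \cite{gao} treat sufficiently wide networks with random initial weights. Cont, Rossier and Xu \cite{cont} prove local convergence for nearly orthogonal inputs. For mean-field models, Ding et al.\ \cite{ding} show that a limit is optimal if it exists, and Barboni, Peyr\'e and Vialard \cite{barboni} prove convergence when the initial loss is small. Chizat \cite{chizat} shows that narrow networks with independent random layers approach such a mean-field model. Wang \cite{wang} allows almost every initial parameter, but reaches a neighborhood of a stationary point and needs a layer with more parameters than data.

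Control theory gives another point of view. A fixed number of controls can interpolate arbitrarily many data \cite{cuchiero}, but the derivative of the output may then lose rank. Scagliotti \cite{scagliotti} proves convergence of a penalized gradient flow to a critical point. The work closest to ours is that of Gassiat and Suciu \cite{GS}. They avoid the singular controls by starting from white noise, and obtain global convergence for all targets when the system is nilpotent of step two. Table \ref{table:comparison} compares these results with ours.

\begin{table}[ht]
\centering\small
\caption{A comparison of theorems on convergence to zero loss}\label{table:comparison}
\begin{tabular}{llll}\hline
References & Size of a layer & Initial parameter & Other restriction\\ \hline
\cite{du,gao,marion} & grows with $K$ & random & nondegenerate inputs\\
\cite{barboni} & large or infinite & small loss & nondegenerate features\\
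\cite{ding} & infinite & support condition & convergence assumed\\
\cite{GS} & fixed & white noise & nilpotent of step two\\
Theorem \ref{thm:global} & fixed & arbitrary & almost every data set\\ \hline
\end{tabular}
\end{table}

In this paper, we show that depth alone makes networks of $(\alpha,\beta,\gamma)$-type trainable. The reason is as follows. The output is an integral of neurons along a continuous curve with a prescribed starting point. At a critical point, the residual is orthogonal to every neuron on this curve, including the first. For almost all labels, however, the remaining equations already confine the residual to a small set that does not depend on the starting point. Thus there is one equation too many.

The main difficulty is to make this count valid for sequences of parameters that escape to infinity. In finite dimensions, this is the subject of the Sard theorems at infinity of Kurdyka, Orro and Simon \cite{KOS} and D'Acunto \cite{dacunto}, whose use of tame families we follow. For general smooth control systems, even the ordinary Sard property fails \cite{LRT}. We reduce our problem to finitely many neurons by the Lipschitz selection theorem of Fefferman and Shvartsman \cite{FS}. Following a moving zero set by a Lipschitz vector field is an idea from Mostowski's equisingularity theory \cite{mostowski}, and bounding dimensions by isotropy is familiar from microlocal analysis \cite{KS}. The last step, from a weighted gradient inequality to convergence, is the variant of {\L}ojasiewicz's argument in \cite[Proposition 2.2]{GS}.

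Section \ref{sec2} contains the statements and their proofs, and Section \ref{sec3} lists what remains open. Two lemmas that do not involve the differential equation are proved in Appendices \ref{appA} and \ref{appB}.

\section{Global Convergence Theorems for $(\alpha,\beta,\gamma)$-type ODENet and ResNet}\label{sec2}

\subsection{Definition of the networks and the gradient flow}

We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product of vectors and matrices, and $\|\cdot\|$ for the norm of $L^2(0,1)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[$(\alpha,\beta,\gamma)$-type ODENets]\label{def:net}
Let $A$ be a fixed $p\times n$ matrix with nonzero rows $a_1,\dots,a_p$. We consider
\begin{equation}\label{eq:net}
\left\{\begin{aligned}
x'(t)&=\beta(t)x(t)+\gamma(t), & x(0)&=\xi\in\R^n,\\
y'(t)&=\alpha(t)\bsigma(Ax(t)), & y(0)&=0\in\R^m,
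\end{aligned}\right.
\end{equation}
with output $y(1)$, where $\alpha(t)\in\R^{m\times p}$, $\beta(t)\in\R^{n\times n}$ and $\gamma(t)\in\R^n$. We distinguish three types.
\begin{itemize}
\item[(S)] \emph{Standard}: $p=m\le n$ and $\alpha$ is diagonal. This is \eqref{eq:akm}.
\item[(R)] \emph{Reduced}: type (S) with $A=(I_m\ O)$, where only $\alpha$ and the entries $\gamma_i$, $\beta_{ii}$, $\beta_{ij}$ with $i\le m<j$ are free. The other entries are zero.
\item[(M)] \emph{Multi-neuron}: $p=2n(n+1)$, $m$ is arbitrary, and all entries of $\alpha,\beta,\gamma$ are free.
\end{itemize}
In each case, $\Omega$ is the Hilbert space of square integrable $\omega=(\alpha,\beta,\gamma)$ of the given type.
\end{definition}

The state has dimension $n+m$ for all three types. The matrix $A$ in (R) is the one used in the experiments of \cite{AKM}. If $m=1$, type (R) trains the entire row of $(\beta,\gamma)$ that $A$ reads, and if $n=1$, no entry is frozen.

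Put $N=mK$. From now on, $\xi=(\xi^{(k)})\in\R^{nK}$ and $F=(F^{(k)})\in\R^N$ denote the data, and $H(\omega)\in\R^N$ is the list of outputs. Thus $E=\frac12|H-F|^2$. ``Almost every'' refers to Lebesgue measure.

For smooth $\sigma$, Gronwall's inequality shows that $H$ is smooth, with each derivative bounded on bounded sets. The gradient flow
\begin{equation}\label{eq:flow}
\frac{d\omega_s}{ds}=-\nabla E(\omega_s)=-dH(\omega_s)^*\bigl(H(\omega_s)-F\bigr)
\end{equation}
exists for all $s\ge0$, because $\|\omega_s-\omega_0\|^2\le sE(\omega_0)$. For type (S), $\nabla E$ is the gradient of \cite[Section 3]{AKM} up to a constant factor.

We call a set or function \emph{definable} if it is first-order definable from polynomials, the exponential function, and restrictions of analytic functions to compact cubes. This structure is o-minimal \cite{DM94}: every definable subset of $\R$ is a finite union of points and intervals. We use definable choice, $C^2$ cell decomposition, and the usual rules for the dimensions of images and fibers \cite{DM96}. In particular, a definable subset of $\R^d$ has empty interior, dimension less than $d$, and measure zero all at the same time.

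\begin{definition}[Saturating activation function]
A nonconstant, real analytic, definable function $\sigma:\R\to\R$ is \emph{saturating} if
\begin{equation}\label{eq:sat}
|\sigma'(x)|\le \frac{C}{1+x^2}\qquad(x\in\R).
\end{equation}
\end{definition}

Examples are $\tanh x$, the sigmoid $(1+e^{-x})^{-1}$, $\arctan x$ and $e^{-x^2}$. A saturating function is bounded, so it is not a polynomial.

\subsection{Main Theorems for $(\alpha,\beta,\gamma)$-type ODENet}

We use the weight $w(\omega):=(2+\|\omega\|)\log(2+\|\omega\|)$.

\begin{theorem}[Global convergence]\label{thm:global}
Assume one of the following.
\begin{itemize}
\item[(a)] The network is of type (R), and $\sigma$ is saturating.
\item[(b)] The network is of type (M), $\sigma$ is $\tanh$ or the sigmoid, and $A$ lies outside a certain null set.
\end{itemize}
Then the following holds for every $K$ and almost every $(\xi,F)$. For each $E_0>0$ there is $c>0$ such that
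\begin{equation}\label{eq:gradineq}
w(\omega)\,\|\nabla E(\omega)\|\ge c\sqrt{E(\omega)}
\end{equation}
whenever $E(\omega)\le E_0$. Moreover, for every $\omega_0\in\Omega$ there are $\omega_\infty\in\Omega$ and $c,C>0$ such that
\begin{equation}\label{eq:conv}
E(\omega_\infty)=0,\qquad E(\omega_s)+\sup_{0\le t\le1}|\omega_s(t)-\omega_\infty(t)|\le Ce^{-cs}\quad(s\ge0).
\end{equation}
The derivative $dH(\omega_\infty)$ is onto. If $\omega_0$ is continuous, so are all $\omega_s$, $0\le s\le\infty$.
\end{theorem}

To treat type (S) with no frozen entry, we write the affine map $x(0)\mapsto x(t)$ as a matrix $g^\omega(t)$ of size $n+1$:
\[
(g^\omega)'=ug^\omega,\quad g^\omega(0)=I,\qquad u:=\begin{pmatrix}\beta&\gamma\\0&0\end{pmatrix}.
\]
We measure its degeneracy by $\kappa(\omega):=\max_t\bigl(|g^\omega(t)|+|g^\omega(t)^{-1}|\bigr)$. A bound on $\|\omega\|$ gives a bound on $\kappa$, whereas a bound on $\kappa$ controls none of $\|\alpha\|$, $\|\beta\|$, $\|\gamma\|$.

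\begin{theorem}[Absence of spurious critical points]\label{thm:critical}
Let the network be of type (S) or (M), and let $\sigma$ be real analytic and not a polynomial. Then the following holds for every $K$ and almost every $(\xi,F)$. For all $E_0,\kappa_0>0$, inequality \eqref{eq:gradineq} holds with some $c>0$ on the set $\{E\le E_0,\ \kappa\le\kappa_0\}$. In particular, every critical point of $E$ has zero loss. A solution of \eqref{eq:flow} satisfies \eqref{eq:conv} if and only if $\sup_s\kappa(\omega_s)<\infty$.
\end{theorem}

\begin{remark}
Exceptional data do exist. For types (S) and (R), $\omega=0$ is critical whenever $\sum_kF^{(k)}\odot\bsigma(A\xi^{(k)})=0$. For the ReLU function this happens on an open set of data, namely when all components of all $A\xi^{(k)}$ are negative. Hence the theorems do not extend to all activation functions with the UAP.
\end{remark}

\subsection{Main Theorem for $(\alpha,\beta,\gamma)$-type ResNet}

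The ResNet of depth $L$ associated with \eqref{eq:net} is
\begin{equation}\label{eq:resnet}
x_{l+1}=x_l+\tfrac1L(\beta_lx_l+\gamma_l),\qquad y_{l+1}=y_l+\tfrac1L\alpha_l\bsigma(Ax_l)\qquad(0\le l<L),
\end{equation}
with the same initial values. We regard its parameters as step functions in $\Omega$, and take gradients in the inner product of $\Omega$. Let $\pi_L$ be the orthogonal projection onto these step functions. Let $H_L$ and $E_L$ be the output and the loss of \eqref{eq:resnet}, and let $E_{L,I}$ be the part of the sum \eqref{eq:loss} with $k\in I$.

In each \emph{epoch}, we divide $\{1,\dots,K\}$ into batches in an arbitrary way and, for each batch $I$ in turn, perform the update
\begin{equation}\label{eq:sgd}
\omega\leftarrow\omega-\tau D_\varepsilon\nabla E_{L,I}(\omega).
\end{equation}
For types (R) and (M), $D_\varepsilon$ is the identity. For type (S) with $A=(I_m\ O)$, it multiplies the entries that are frozen in (R) by $\varepsilon$ and leaves the others unchanged. Thus, for $\varepsilon>0$, all parameters of the original network are trained, with two learning rates $\tau$ and $\varepsilon\tau$.

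\begin{theorem}[Global convergence for ResNet]\label{thm:resnet}
Assume (a) or (b) of Theorem \ref{thm:global}. Then the following holds for every $K$ and almost every $(\xi,F)$. For every continuous $\omega_0\in\Omega$ there are $L_0,\tau_0,c,C>0$ such that, if $L\ge L_0$ and $0<\tau\le\tau_0$, the iterates of \eqref{eq:sgd} starting from $\pi_L\omega_0$ converge, and
\[
E_L\le Ce^{-c\tau\nu}\quad\text{after $\nu$ epochs}.
\]
In case (a), there is $\varepsilon_0>0$ such that the same holds for the network of type (S), started from the same $\omega_0$, for all $0\le\varepsilon\le\varepsilon_0$. In particular, one may take $\omega_0=0$.
\end{theorem}

\subsection{Some lemmas}\label{sec:lemmas}

The theorems will follow by excluding sequences of the following kind.

\begin{definition}[Singular sequence]
A sequence $(\omega_\nu,r_\nu)\in\Omega\times S^{N-1}$ is \emph{singular} for the data $(\xi,F)$ if there are $r\in S^{N-1}$ and $\rho\in\R$ such that
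\begin{equation}\label{eq:singular}
r_\nu\to r,\qquad H(\omega_\nu)\to F+\rho r,\qquad w(\omega_\nu)\|dH(\omega_\nu)^*r_\nu\|\to0 .
\end{equation}
\end{definition}

In this subsection $\sigma$ is real analytic and not a polynomial. For type (R), we also assume that $m=1$ and that $\sigma$ is saturating.

The possible values of $u(t)$ form the Lie algebra $\fg$ of a connected group $G$. For types (S) and (M), $G$ consists of the affine matrices of positive determinant. For type (R), it consists of the matrices that agree with $I$ outside the first row and have a positive first entry. Put $\hat\xi^{(k)}=(\xi^{(k)},1)$ and $\hat a_l=(a_l,0)$.

We index the free entries of $\alpha$ by $j=(i,l)$. For $g\in G$, let $\phi_j(g)\in\R^{mK}$ have the $(i,k)$ component $\sigma(\hat a_l^\top g\hat\xi^{(k)})$ for $1\le k\le K$, and all other components zero. For $r\in\R^N$, put $\Phi_j^r:=\ip{r}{\phi_j}$.

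The group $G$ acts on the inputs by affine maps. If we replace $\xi$ by $g_0\xi$ with $g_0\in G$, the output becomes
\begin{equation}\label{eq:curve}
H(\omega)=\sum_j\int_0^1\alpha_j(t)\phi_j(g(t))\,dt,\qquad g(t):=g^\omega(t)g_0 .
\end{equation}
Thus moving the inputs changes only the starting point of the curve $g$, and not the functions $\phi_j$.

\begin{lemma}\label{lem:adjoint}
Let $H$ be given by \eqref{eq:curve}, let $|r|=1$, and put $h=dH(\omega)^*r$. Then $h$ is absolutely continuous. Its $\alpha_j$ component is $\Phi_j^r(g(t))$, and its $u$ component $\lambda(t)\in\fg$ satisfies
\begin{equation}\label{eq:adjoint}
\ip{\lambda'}{Y}=\ip{\lambda}{[Y,u]}-\sum_j\alpha_j\,d\Phi_j^r(g)(Yg)\quad(Y\in\fg),\qquad\lambda(1)=0 .
\end{equation}
For fixed $g_0$, we have $h_\nu(0)\to0$ along any sequence with $(1+\|\omega_\nu\|)\|h_\nu\|\to0$.
\end{lemma}

\begin{proof}
The $\alpha_j$ component is read off from \eqref{eq:curve}. A variation $\delta u$ changes $g(t)$ by $g(t)\int_0^tg^{-1}\delta u\,g$. Hence
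\begin{equation}\label{eq:lambda}
\ip{\lambda(t)}{Y}=\sum_j\int_t^1\alpha_j(t_1)\,d\Phi_j^r(g(t_1))\bigl(g(t_1)g(t)^{-1}Yg(t)\bigr)\,dt_1 .
\end{equation}
Since $(g^{-1}Yg)'=g^{-1}[Y,u]g$, differentiation gives \eqref{eq:adjoint}.

Put $\ell(t)=\int_0^t(1+|\omega|)$, so that $\ell(1)\ge1$. As long as $\ell\le1$, the curve $g$ stays in a compact set determined by $g_0$, and so $|h'|\le C|\omega|(1+|h|)$. Therefore $\min(|h|,1)$, as a function of $\ell\in[0,1]$, is Lipschitz with constant $2C$. Its integral is at most $\int_0^1|h|(1+|\omega|)\,dt\le(1+\|\omega\|)\|h\|$. If this integral tends to zero, so does the value at $\ell=0$.
\end{proof}

\begin{lemma}\label{lem:independent}
If the inputs $\xi^{(k)}$ are distinct and $r\ne0$, the common zero set of the functions $\Phi_j^r$ has empty interior in $G$.
\end{lemma}

\begin{proof}
Otherwise all $\Phi_j^r$ vanish on $G$ by analyticity. Choose $i$ with $(r_{ik})_k\ne0$, and $l$ such that $\alpha_{il}$ is free. The vectors $g^\top\hat a_l$ fill an open subset of $\R^{n+1}$. Hence $\sum_kr_{ik}\sigma(z\,v\cdot\xi^{(k)}+b)=0$ for all $v\in\R^n$ and $z,b\in\R$. Differentiating $\nu$ times at $z=0$ and using $\sigma^{(\nu)}\not\equiv0$, we get $\sum_kr_{ik}(v\cdot\xi^{(k)})^\nu=0$ for all $\nu\ge0$. If $v$ separates the inputs, this contradicts the invertibility of the Vandermonde matrix.
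\end{proof}

We next construct a small set that will contain the limits of singular sequences. The construction uses only the following data.

\begin{itemize}
\item[($*$)] $f_0$ is an affine function on $\R^d$, and $\Theta=\{f_0>0\}$ is nonempty. Each component of finitely many maps $\phi_j:\Theta\to\R^N$ is either zero or of the form $\sigma(f/f_0)$ with $f$ affine. Here $\sigma$ is only required to be a definable $C^1$ function satisfying \eqref{eq:sat}.
\end{itemize}

As before, $\Phi_j^r=\ip{r}{\phi_j}$. Let $r\in S^{N-1}$, $e\in\R^N$, $R\ge2$ and $\mu\ge0$. A vector field $V:S\to\R^d$ on a subset $S\subset\Theta$ is \emph{$\mu$-admissible} if, for all $\theta,\bar\theta\in S$ and all $j$,
\begin{gather}
|V(\theta)-V(\bar\theta)|\le\mu\log R\;|\theta-\bar\theta|,\label{eq:V1}\\
|V(\theta)|\le\mu(1+|\theta|^2),\qquad|df_0(V(\theta))|\le\mu\log R\;f_0(\theta),\label{eq:V2}\\
|\Phi_j^e(\theta)+d\Phi_j^r(\theta)V(\theta)|\le\mu\log R\,\bigl(|\Phi_j^r(\theta)|+R^{-2}\bigr).\label{eq:V3}
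\end{gather}
Condition \eqref{eq:V3} says that $V$ approximately follows the zero set of $\Phi_j^r$ when $r$ moves in the direction $e$. Let $\mu_S$ be the infimum of those $\mu$ for which a $\mu$-admissible field on $S$ exists, and put
\[
\cN_R(r,e):=\sup\{\mu_S: S\subset\Theta,\ \#S\le2^d\}.
\]
This function is definable. The choice $V=0$ shows that it is finite and that
\begin{equation}\label{eq:Nrr}
\cN_R(r,r)\le1/\log R .
\end{equation}
Define
\[
\Sigma(\varepsilon,R):=\{(z,r)\in\R^N\times S^{N-1}:\ |\ip{z}{e}|\le\varepsilon\,\cN_R(r,e)\text{ for all }e\in\R^N\}.
\]
Let $\Lambda$ be the set of limits of points $(z_\nu,r_\nu)\in\Sigma(\varepsilon_\nu,R_\nu)$ with $\varepsilon_\nu\to0$ and $R_\nu\to\infty$.

\begin{lemma}[Sard theorem at infinity]\label{lem:sard}
Under $(*)$, the set $\Lambda$ is definable and $\dim\Lambda\le N-1$.
\end{lemma}

The proof is in Appendix \ref{appA}. To pass from $2^d$ neurons to a whole curve of neurons, we use the following result.

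\begin{theorem*}[{Fefferman and Shvartsman \cite[Theorem 1.1]{FS}}]
To each point $\theta$ of a metric space assign a nonempty compact convex set $\mathcal K(\theta)\subset\R^d$, and let $M>0$. Suppose that every subset of at most $2^d$ points carries an $M$-Lipschitz map $V$ with $V(\theta)\in\mathcal K(\theta)$. Then the whole space carries a $C_dM$-Lipschitz map with $V(\theta)\in\mathcal K(\theta)$, where $C_d$ depends only on $d$.
\end{theorem*}

\begin{lemma}\label{lem:limit}
Fix $\xi$ and a compact set $G_0\subset G$. Let $\kappa_0<\infty$ for types (S) and (M), and $\kappa_0=\infty$ for type (R). There is a definable set $\Lambda$ of dimension at most $N-1$ with the following property. If $g_0\in G_0$, $F\in\R^N$, and the data $(g_0\xi,F)$ have a singular sequence with $\kappa(\omega_\nu)\le\kappa_0$, then the limits in \eqref{eq:singular} satisfy
\begin{equation}\label{eq:overdetermined}
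(F+\rho r,r)\in\Lambda\qquad\text{and}\qquad\Phi_j^r(g_0)=0\ \text{ for all }j .
\end{equation}
\end{lemma}

\begin{proof}
We first choose coordinates $\theta$ on $G$ in which $(*)$ holds.

For types (S) and (M), let $\theta$ be the first $n$ rows of $g$, and let $f_0=1$. All arguments of $\sigma$ that occur for $g_0\in G_0$ and $\kappa\le\kappa_0$ lie in a fixed bounded open interval. We multiply $\sigma$ by a compactly supported, piecewise polynomial $C^1$ function equal to $1$ on this interval. This gives $(*)$ without changing $\phi_j$ or $d\phi_j$ along the curves in question.

For type (R), we write the first row of $g$ as $(1,\tilde\theta)/\theta_0$, where $\theta_0>0$ and $\tilde\theta\in\R^n$. Then $(*)$ holds on all of $G$, with $\theta=(\theta_0,\tilde\theta)$ and $f_0=\theta_0$.

Let $\Lambda$ be the set of Lemma \ref{lem:sard}. It depends neither on $g_0\in G_0$ nor on $F$. Put $h_\nu=dH(\omega_\nu)^*r_\nu$. Lemma \ref{lem:adjoint} gives $h_\nu(0)\to0$, which proves the second part of \eqref{eq:overdetermined}. The numbers
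\[
R_\nu:=\max\bigl\{2+\|\omega_\nu\|,\ \min(\nu,\|h_\nu\|^{-1/2})\bigr\}
\]
satisfy $R_\nu\to\infty$ and $R_\nu\log R_\nu\,\|h_\nu\|\to0$.

We fix $\nu$ and omit it from the notation. Let $e\in\R^N$ and $\mu>\cN_R(r,e)$. At each $\theta$, conditions \eqref{eq:V2} and \eqref{eq:V3} define a nonempty compact convex set of vectors. By the theorem of Fefferman and Shvartsman, there is a field $V$ on $\Theta$ that satisfies \eqref{eq:V2} and \eqref{eq:V3} and has Lipschitz constant at most $C_d\mu\log R$.

Let $\theta(t)$ be the coordinates of $g(t)$. Define $Y(t)\in\fg$ by requiring that the tangent vector $Y(t)g(t)$ have the coordinates $V(\theta(t))$. Then $Y$ is absolutely continuous, and we claim that
\begin{equation}\label{eq:Y}
|Y(0)|\le C\mu,\qquad|Y'+[Y,u]|\le C\mu\log R\;|u|,
\end{equation}
with $C$ independent of $\nu$, $e$ and $\mu$. The first bound follows from \eqref{eq:V2}. For the second, write $V'=\frac{d}{dt}V(\theta(t))$, so that $|V'|\le C_d\mu\log R\,|\theta'|$.

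For types (S) and (M), we add a zero last row to $V$. Then $Y=Vg^{-1}$ and
\[
Y'+[Y,u]=(V'-uV)g^{-1}.
\]
The claim follows because $g$ and $g^{-1}$ are bounded.

For type (R), we identify an element of $\fg$ with its first row $Y=(Y_0,\tilde Y)$. Then $[Y,u]=Y_0u-u_0Y$, and $Yg$ has the coordinates $\theta_0(-Y_0,\tilde Y)$. In particular, $\theta_0'=-u_0\theta_0$, $|\theta'|=\theta_0|u|$ and $Y=(-V_0,\tilde V)/\theta_0$. Hence
\[
Y'+[Y,u]=\frac{(-V_0',\tilde V')}{\theta_0}+Y_0u .
\]
Since $|Y_0|\le\mu\log R$ by \eqref{eq:V2}, the claim holds with no bound on $g$.

Now we integrate the derivative of $\ip{\lambda(t)}{Y(t)}$ and use \eqref{eq:adjoint}. Together with \eqref{eq:curve}, this gives
\[
\ip{H(\omega)}{e}=\sum_j\int_0^1\alpha_j\bigl(\Phi_j^e+d\Phi_j^r\,V\bigr)\,dt-\ip{\lambda(0)}{Y(0)}-\int_0^1\ip{\lambda}{Y'+[Y,u]}\,dt .
\]
The functions $\Phi_j^r(g(t))$ and $\lambda(t)$ are the components of $h$, and $\|\omega\|\le R$. By \eqref{eq:V3}, \eqref{eq:Y} and the Cauchy--Schwarz inequality,
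\[
|\ip{H(\omega)}{e}|\le\varepsilon\mu,\qquad\varepsilon:=C\Bigl(R\log R\,\|h\|+\frac{\log R}{R}+|h(0)|\Bigr).
\]
Letting $\mu$ decrease to $\cN_R(r,e)$, we obtain $(H(\omega_\nu),r_\nu)\in\Sigma(\varepsilon_\nu,R_\nu)$ with $\varepsilon_\nu\to0$. This proves the first part of \eqref{eq:overdetermined}.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\kappa_0$ be as in Lemma \ref{lem:limit}. The data that have a singular sequence with $\kappa(\omega_\nu)\le\kappa_0$ form a Borel null set $\mathcal E$. The corresponding set of triples $(A,\xi,F)$ is also Borel.
\end{lemma}

\begin{proof}
For an integer $i$, consider the infimum of
\[
|H(\omega)-F-\rho r|+w(\omega)\|dH(\omega)^*r\|
\]
over $\kappa(\omega)\le\kappa_0$, $|r|=1$ and $|\rho|\le i$. It is an upper semicontinuous function of $(A,\xi,F)$. The set in question is the union over $i$ of the zero sets of these functions, and so it is Borel.

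Fix distinct inputs $\xi$ and a compact semialgebraic set $G_0\subset G$. Consider the definable set of all $(z,r,\rho,g_0)$ with $(z,r)\in\Lambda$, $\rho\in\R$, $g_0\in G_0$, and $\Phi_j^r(g_0)=0$ for all $j$. By Lemma \ref{lem:independent}, its dimension is at most
\[
(N-1)+1+(\dim G-1)<N+\dim G .
\]
Its image under $(z,r,\rho,g_0)\mapsto(g_0,z-\rho r)$ is therefore null in $G\times\R^N$. We exhaust $G$ by countably many sets $G_0$ and apply Lemma \ref{lem:limit}. It follows that $\{(g_0,F):(g_0\xi,F)\in\mathcal E\}$ is null.

By Fubini's theorem, there is $g_0$ for which $\{(\xi,F):(g_0\xi,F)\in\mathcal E\}$ is null. As $\xi\mapsto g_0\xi$ is an affine bijection, $\mathcal E$ is null.
\end{proof}

The last lemma will remove the bound on $\kappa$ for type (M). It is proved in Appendix \ref{appB}.

\begin{lemma}\label{lem:isolated}
Let the network be of type (M), and let $\sigma$ be $\tanh$ or the sigmoid. For almost every $(A,\xi)$ and every $b\in\R^K\setminus\{0\}$, the identity is not an accumulation point of
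\[
Z_b:=\Bigl\{g\in G:\ \sum_{k=1}^Kb_k\sigma(\hat a_l^\top g\hat\xi^{(k)})=0\ \text{ for }l=1,\dots,p\Bigr\}.
\]
\end{lemma}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:critical}}\label{sec:pfcritical}

\begin{proof}
We remove the null sets of Lemma \ref{lem:null} for all integers $\kappa_0$. Suppose that \eqref{eq:gradineq} fails on $\{E\le E_0,\ \kappa\le\kappa_0\}$ for every $c>0$. Then this set contains points $\omega_\nu$ with $E(\omega_\nu)>0$ and $w(\omega_\nu)\|\nabla E(\omega_\nu)\|/\sqrt{E(\omega_\nu)}\to0$. Write $H(\omega_\nu)-F=\rho_\nu r_\nu$ with $|r_\nu|=1$ and $\rho_\nu>0$. A subsequence along which $\rho_\nu$ and $r_\nu$ converge is singular, which is a contradiction.

Similarly, $dH(\omega)$ is onto whenever $H(\omega)=F$. Otherwise, a unit vector $r$ with $dH(\omega)^*r=0$ would give a constant singular sequence.

Let $\omega_s$ be a solution of \eqref{eq:flow} with $\kappa(\omega_s)$ bounded. Since $E$ decreases, \eqref{eq:gradineq} holds along it. Put $\ell(s)=2+\|\omega_0\|+\int_0^s\|\nabla E(\omega_{s_1})\|\,ds_1$, so that $w(\omega_s)\le\ell\log\ell$. The flow is stationary if $E=0$, and as long as $E>0$,
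\[
-2\frac{d}{ds}\sqrt E=\frac{\|\nabla E\|^2}{\sqrt E}\ge\frac{c}{\ell\log\ell}\frac{d\ell}{ds}.
\]
Therefore
\[
\log\log\ell(s)\le\log\log\ell(0)+\frac2c\sqrt{E(\omega_0)} .
\]
The trajectory thus has finite length and a limit $\omega_\infty$. As $w(\omega_s)$ is bounded, \eqref{eq:gradineq} gives $dE/ds\le-cE$.

By Lemma \ref{lem:adjoint} and \eqref{eq:lambda}, $\nabla E(\omega)$ is a continuous function of $t$, and its supremum is at most $C\sqrt{E(\omega)}$ for $\omega$ in a bounded set. Integrating \eqref{eq:flow}, we obtain \eqref{eq:conv} and the continuity of $\omega_s-\omega_0$ for $0\le s\le\infty$. Conversely, \eqref{eq:conv} bounds $\|\omega_s\|$, and hence $\kappa(\omega_s)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
It suffices to show that almost all data have no singular sequence at all. The argument of Section \ref{sec:pfcritical} then applies with $\kappa_0=\infty$ and gives every assertion.

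(a) For $m=1$, this is Lemma \ref{lem:null}. For general $m$, the network is a product of $m$ networks of type (R) with scalar output and disjoint parameters. The $i$th of them has the input $(\xi_i,\xi_{m+1},\dots,\xi_n)$. Given a singular sequence, choose $i$ with $(r_{ik})_k\ne0$. After normalization of the corresponding part of $r_\nu$, we get a singular sequence for the $i$th network. This is possible only for a null set of data.

(b) Let $(A,\xi)$ be as in Lemma \ref{lem:isolated}, and let $(\omega_\nu,r_\nu)$ be singular. Choose $i$ with $b=(r_{ik})_k\ne0$. There is $\delta\in(0,1/2]$ such that $Z_b$ does not meet the compact shell $\{g\in G:\delta/2\le|g-I|\le\delta\}$. For large $\nu$, we then have $\sum_j|\Phi_j^{r_\nu}|^2\ge c^2$ on this shell.

Suppose that $g^{\omega_\nu}$ reaches $|g-I|=\delta$. Since it starts at $I$, it crosses the shell, where $|g'|\le2|u|$. With $h_\nu=dH(\omega_\nu)^*r_\nu$, Lemma \ref{lem:adjoint} gives
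\[
\|\omega_\nu\|\,\|h_\nu\|\ge\int_0^1|u_\nu||h_\nu|\,dt\ge c\delta/4 .
\]
By \eqref{eq:singular}, this happens for only finitely many $\nu$. Hence $\kappa(\omega_\nu)$ is bounded.

By Lemma \ref{lem:null} and Fubini's theorem, almost every $(A,\xi,F)$ has no singular sequence. So for each $K$ there is a null set of matrices $A$ outside which almost all data have none. We take the union of these null sets over $K$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:resnet}}

\begin{proof}
Let $\omega_s$ be the flow of Theorem \ref{thm:global}. For the assertion on type (S), we view it in the larger parameter space and take $\varepsilon\in[0,1]$. In all cases it solves $d\omega_s/ds=-D_0\nabla E(\omega_s)$, and $dH(\omega_\infty)D_0\,dH(\omega_\infty)^*$ is positive definite.

Extend $H_L$ to all parameters by composing it with $\pi_L$. Since $L^{-1}\sum_l|(\pi_L\omega)_l|\le\|\omega\|$, the discrete Gronwall inequality bounds $H_L$ and its first two derivatives on bounded sets, uniformly in $L$. For continuous $\omega$, the Euler scheme and its adjoint scheme converge uniformly in $t$. Thus $H_L(\omega)\to H(\omega)$ and $dH_L(\omega)\to dH(\omega)$ in norm. By equicontinuity, this convergence is uniform on the compact set $\{\omega_s:0\le s\le\infty\}$.

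Consider an epoch that starts from $\omega$ in a bounded set, and put $e=H_L(\omega)-F$. It consists of at most $K$ steps, each of size $O(\tau|e|)$, and the batch gradients are Lipschitz. It therefore ends at
\begin{equation}\label{eq:epoch}
\omega^+=\omega-\tau D_\varepsilon\,dH_L(\omega)^*e+O(\tau^2|e|),
\end{equation}
with residual
\[
e^+=\bigl(I-\tau\,dH_L(\omega)D_\varepsilon\,dH_L(\omega)^*\bigr)e+O(\tau^2|e|).
\]
These estimates are uniform in $L$, $\varepsilon$ and the batches. Since $D_\varepsilon\ge D_0$, there are $\delta,c_1,C_1>0$ such that, for large $L$, small $\tau$ and $\|\omega-\omega_\infty\|\le\delta$,
\[
|e^+|\le(1-c_1\tau)|e|,\qquad\|\omega^+-\omega\|\le C_1\tau|e| .
\]
Consequently, once an iterate satisfies
\begin{equation}\label{eq:trap}
\|\omega-\omega_\infty\|+\frac{C_1}{c_1}|e|<\delta ,
\end{equation}
so do the iterates at the ends of all later epochs, and they converge geometrically to a parameter of zero loss.

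Choose $s_0$ such that \eqref{eq:trap} holds for $\omega=\omega_{s_0}$ and $e=H(\omega_{s_0})-F$. On $[0,s_0]$, the points $\omega_{\nu\tau}$ satisfy the recursion \eqref{eq:epoch} up to an error $\tau\cdot o(1)$ as $(1/L,\tau,\varepsilon)\to0$. Also $\pi_L\omega_0\to\omega_0$. By the discrete Gronwall inequality, the first $\lceil s_0/\tau\rceil$ epochs stay within $o(1)$ of the flow. Hence \eqref{eq:trap} holds after these epochs if $1/L$, $\tau$ and $\varepsilon$ are small enough.
\end{proof}

\section{Conclusion}\label{sec3}

We showed that, for almost all training data, the gradient flow takes ODENets of types (R) and (M) to a global minimizer from every initial parameter. The size of a layer is independent of the number of data, and no random initialization, noise or small initial loss is needed. Sufficiently deep ResNets inherit the convergence under the mini-batch method.

For the network and the matrix $A$ used in \cite{AKM}, with a saturating activation function, this answers the question of convergence for almost all data when $n=1$. For $n\ge2$, we proved that there is no spurious critical point, and that the learning algorithm converges from zero when some hidden weights have a sufficiently small learning rate. We have not proved convergence of type (S) for $n\ge2$ with one common learning rate. By Theorem \ref{thm:critical}, what remains is to exclude the unboundedness of $\kappa(\omega_s)$. Our constants, including the required depth, depend on the data and are not explicit. Estimating them for random data is another open problem.

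\begin{thebibliography}{99}

\bibitem{AKM} Y.~Aizawa, M.~Kimura, and K.~Matsui. Universal approximation properties for an ODENet and a ResNet: Mathematical analysis and numerical experiments. arXiv:2101.10229, 2021.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.

\bibitem{barboni} R.~Barboni, G.~Peyr\'e, and F.-X.~Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887, 2024.

\bibitem{chen} R.T.Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.K.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems}, volume 31, 2018.

\bibitem{chizat} L.~Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

\bibitem{cont} R.~Cont, A.~Rossier, and R.~Xu. Convergence and implicit regularization properties of gradient descent for deep residual networks. arXiv:2204.07261, 2022.

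\bibitem{cuchiero} C.~Cuchiero, M.~Larsson, and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM Journal on Mathematics of Data Science}, 2:901--919, 2020.

\bibitem{dacunto} D.~D'Acunto. Valeurs critiques asymptotiques d'une fonction d\'efinissable dans une structure o-minimale. \emph{Annales Polonici Mathematici}, 75:35--45, 2000.

\bibitem{ding} Z.~Ding, S.~Chen, Q.~Li, and S.~Wright. Overparameterization of deep ResNet: Zero loss and mean-field analysis. arXiv:2105.14417, 2021.

\bibitem{DM94} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics}, 85:19--56, 1994.

\bibitem{DM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem{du} S.S.~Du, J.D.~Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. arXiv:1811.03804, 2018.

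\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geometric and Functional Analysis}, 28:1641--1705, 2018.

\bibitem{gao} T.~Gao, S.~Sun, H.~Liu, and H.~Gao. Global convergence in neural ODEs: Impact of activation functions. arXiv:2509.22436, 2025.

\bibitem{GS} P.~Gassiat and F.~Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817, 2024.

\bibitem{he} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Deep residual learning for image recognition. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, pages 770--778, 2016.

\bibitem{KS} M.~Kashiwara and P.~Schapira. \emph{Sheaves on Manifolds}. Springer, 1990.

\bibitem{KOS} K.~Kurdyka, P.~Orro, and S.~Simon. Semialgebraic Sard theorem for generalized critical values. \emph{Journal of Differential Geometry}, 56:67--92, 2000.

\bibitem{LRT} A.~Lerario, L.~Rizzi, and D.~Tiberio. A sub-Riemannian endpoint map with no regular values. arXiv:2609.05991, 2026.

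\bibitem{marion} P.~Marion, Y.-H.~Wu, M.E.~Sander, and G.~Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213, 2023.

\bibitem{mostowski} T.~Mostowski. Lipschitz equisingularity. \emph{Dissertationes Mathematicae}, 243, 1985.

\bibitem{scagliotti} A.~Scagliotti. A gradient flow equation for optimal control problems with end-point cost. arXiv:2107.00556, 2021.

\bibitem{wang} Y.~Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.

\end{thebibliography}

\appendix

\section{A Sard theorem at infinity}\label{appA}

We prove Lemma \ref{lem:sard}. In this appendix, $t$ is an auxiliary real variable, and a dot denotes the derivative with respect to $t$.

We repeatedly use the uniform monotonicity theorem \cite{DM96}. If $\psi:I\to\R$, with $I\subset\R$, ranges over a definable family, then $I$ splits into a bounded number of points and open intervals, and $\psi$ is $C^1$ and monotone on each interval. In particular,
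\begin{equation}\label{eq:variation}
\int_I|\dot\psi|\,dt\le C\meas\psi(I),
\end{equation}
where $C$ depends on the family but not on its member. Below, $R\ge2$ is one of the parameters of each family, and we put $\eta=R^{-2}$. All constants are independent of the parameters, and pointwise statements hold outside a finite subset of $I$.

The logarithmic derivatives of a definable curve may be much larger than $\log R$. The next lemma replaces its velocity by a vector that has moderate relative size and nearly the same effect on the neurons.

\begin{lemma}\label{lem:scales}
Let $\mathcal F$ be a finite set of linear forms spanning the dual of $\R^D$, and let $\zeta:I\to\R^D$ range over a definable family. There are $v:I\to\R^D$ and $q:I\to[0,\infty)$ with $\int_Iq\le C\log R$ such that
\begin{align}
|f(v)|&\le q\,|f(\zeta)|\qquad(f\in\mathcal F),\label{eq:sc1}\\
|d\psi(\zeta)(v-\dot\zeta)|&\le\eta q .\label{eq:sc2}
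\end{align}
Here $\psi$ is any function $\chi(f/\bar f)$ with $\chi\in\{\sigma,\arctan\}$, $f,\bar f\in\mathcal F$ and $\bar f(\zeta)\ne0$.
\end{lemma}

\begin{proof}
Divide $I$ into a bounded number of points and intervals so that, on each interval, $\zeta$ is $C^1$ and all the functions
\[
f(\zeta),\qquad|f(\zeta)|-|\bar f(\zeta)|,\qquad|f(\zeta)|-\eta|\bar f(\zeta)|\qquad(f,\bar f\in\mathcal F)
\]
have constant signs in $\{-,0,+\}$. It suffices to work on one such interval.

List the forms in increasing order of $|f(\zeta)|$. Those with $f(\zeta)\equiv0$ come first. Cut the rest of the list into blocks wherever the ratio of two consecutive absolute values exceeds $1/\eta$. Let $m_B$ be the largest value of $|f(\zeta)|$ in the block $B$. Then, for $f\in B$ and any earlier block $B'<B$,
\begin{equation}\label{eq:blocks}
\eta^{\#\mathcal F}m_B\le|f(\zeta)|\le m_B,\qquad m_{B'}\le\eta|f(\zeta)| .
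\end{equation}

The forms that are not linear combinations of their predecessors form a basis of the dual space. Only finitely many such bases can occur. Expand $\zeta$ in the dual basis and collect the terms belonging to each block:
\[
\zeta=\sum_Bm_B\zeta_B,\qquad|\zeta_B|\le C .
\]
Every form is a combination of basis forms that come no later in the list. Hence it annihilates $\zeta_B$ and $\dot\zeta_B$ for every later block $B$. We define
\[
v:=\sum_Bm_B\dot\zeta_B .
\]

If $f(\zeta)\equiv0$, then $f(v)=f(\dot\zeta)=0$, and both assertions are trivial for this $f$. Let $f\in B$, and put $x=f(\zeta)/m_B$ and $\delta_{B'}=m_{B'}/f(\zeta)$ for $B'<B$. Differentiating $x=f(\zeta_B)+\sum_{B'<B}x\delta_{B'}f(\zeta_{B'})$ and dividing by $x$, we obtain
\begin{equation}\label{eq:logder}
\frac{f(v)}{f(\zeta)}=\frac{d}{dt}\log\frac{|f(\zeta)|}{m_B}-e_f,\qquad
e_f:=\sum_{B'<B}f(\zeta_{B'})\Bigl(\dot\delta_{B'}+\delta_{B'}\frac{\dot x}{x}\Bigr).
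\end{equation}
By \eqref{eq:variation} and \eqref{eq:blocks}, we have $\int|\dot x/x|\le C\log R$, $|\delta_{B'}|\le\eta$ and $\int|\dot\delta_{B'}|\le C\eta$. Therefore
\begin{equation}\label{eq:intbounds}
\int|e_f|\le C\eta\log R,\qquad\int\Bigl|\frac{f(v)}{f(\zeta)}\Bigr|\le C\log R .
\end{equation}

Now put $z=f(\zeta)/\bar f(\zeta)$. Then
\[
d\psi(\zeta)v=z\chi'(z)\Bigl(\frac{f(v)}{f(\zeta)}-\frac{\bar f(v)}{\bar f(\zeta)}\Bigr),
\]
and $z\chi'(z)$ is bounded by \eqref{eq:sat}. If $f$ and $\bar f$ lie in the same block, \eqref{eq:logder} gives
\[
d\psi(\zeta)(v-\dot\zeta)=z\chi'(z)(e_{\bar f}-e_f).
\]
If they lie in different blocks, then $|z|\le\eta$ or $|z|\ge1/\eta$. In this case \eqref{eq:sat} shows that $|z\chi'(z)|\le C\eta$ and that $\chi(z)$ stays in a set of measure at most $C\eta$. Thus $\int|d\psi(\zeta)v|\le C\eta\log R$ by \eqref{eq:intbounds}, and $\int|d\psi(\zeta)\dot\zeta|\le C\eta$ by \eqref{eq:variation}.

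In both cases, $\int|d\psi(\zeta)(v-\dot\zeta)|\le C\eta\log R$. We take for $q$ the sum of the finitely many functions $|f(v)/f(\zeta)|$, with $f(\zeta)\ne0$, and $\eta^{-1}|d\psi(\zeta)(v-\dot\zeta)|$.
\end{proof}

\begin{lemma}\label{lem:length}
If $r:I\to S^{N-1}$ ranges over a definable family, then
\[
\int_I\cN_R(r,\dot r)\,dt\le C .
\]
\end{lemma}

\begin{proof}
By definable choice, there are points $\theta^i(t)\in\Theta$, $1\le i\le2^d$, definable in $t$ and the parameters, such that the set $S(t)$ of these points satisfies $\mu_{S(t)}\ge\frac12\cN_R(r,\dot r)$. Put $\zeta=(1,\theta^1,\dots,\theta^{2^d})$.

An affine function of the points $\theta^i$ is a linear form in $\zeta$. Let $\mathcal F$ consist of the constant $1$, the coordinates of all $\theta^i$ and of all $\theta^i-\theta^{i'}$, and the functions $f_0(\theta^i)$ and $f(\theta^i)$ occurring in $(*)$. Apply Lemma \ref{lem:scales}.

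Let $v^0$ be the first component of $v$, so that $|v^0|\le q$. We replace $v$ by $v-v^0\zeta$ and $q$ by $2q$. This preserves \eqref{eq:sc1}, and it preserves \eqref{eq:sc2} because $d\psi(\zeta)\zeta=0$. Now $v=(0,V^1,\dots,V^{2^d})$, and \eqref{eq:sc1} gives
\[
|V^i-V^{i'}|\le q|\theta^i-\theta^{i'}|,\qquad|df_0(V^i)|\le qf_0(\theta^i).
\]
In particular, $\theta^i\mapsto V^i$ is a well-defined field on $S(t)$. By \eqref{eq:sc2} with $\chi=\arctan$ and $\bar f=1$,
\[
|V^i|\le(1+|\theta^i|^2)\,q_1,\qquad q_1:=C\eta q+\sum_{i,k}\Bigl|\frac{d}{dt}\arctan\theta^i_k\Bigr| .
\]
Put $\psi_{ij}(t)=\Phi_j^{r(t)}(\theta^i(t))$. By \eqref{eq:sc2} with $\chi=\sigma$,
\[
|\Phi_j^{\dot r}(\theta^i)+d\Phi_j^r(\theta^i)V^i|\le|\dot\psi_{ij}|+C\eta q\le q_2\,(|\psi_{ij}|+\eta),\qquad
q_2:=Cq+\sum_{i,j}\frac{|\dot\psi_{ij}|}{|\psi_{ij}|+\eta}.
\]
Hence $\mu_{S(t)}\le q_1+(q+q_2)/\log R$.

By \eqref{eq:variation}, $\int q_1\le C$. The functions $\psi_{ij}$ are uniformly bounded, so \eqref{eq:variation} applied to $\log(|\psi_{ij}|+\eta)$ gives $\int q_2\le C\log R$. Thus $\int\mu_{S(t)}\,dt\le C$.
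\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sard}]
A point belongs to $\Lambda$ if and only if, for every $\varepsilon>0$, its distance from $\Sigma(\varepsilon,R)$ is less than $\varepsilon$ for an unbounded set of $R$. Hence $\Lambda$ is definable. By o-minimality, this unbounded set contains all sufficiently large $R$. By \eqref{eq:Nrr}, $\Lambda$ is contained in
\[
\{(z,r):\ |r|=1,\ \ip{z}{r}=0\}=T^*S^{N-1}.
\]

We claim that $\ip{z}{\dot r}=0$ along every definable $C^1$ curve $(z,r):[0,1]\to\Lambda$. If not, we may restrict and reparametrize the curve so that $\ip{z}{\dot r}\ge c>0$ on $[0,1]$. Put
\[
I=I(\varepsilon,R):=\{t\in[0,1]:\ \dist((z(t),r(t)),\Sigma(\varepsilon,R))<\varepsilon\}.
\]
For fixed $\varepsilon$, every $t$ belongs to $I$ for all large $R$. Therefore $\meas I\to1$ as $R\to\infty$.

Definable choice gives a family of curves $(\bar z,\bar r):I\to\Sigma(\varepsilon,R)$, with parameters $(\varepsilon,R)$, that stay within $\varepsilon$ of $(z,r)$. We write
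\[
\int_I\ip{z}{\dot r}=\int_I\ip{\bar z}{\dot{\bar r}}+\int_I\ip{z-\bar z}{\dot{\bar r}}+\int_I\ip{z}{\dot r-\dot{\bar r}} .
\]
The first term on the right is at most $\varepsilon\int_I\cN_R(\bar r,\dot{\bar r})\le C\varepsilon$ by Lemma \ref{lem:length}. The second is at most $C\varepsilon$, since $\int_I|\dot{\bar r}|\le C$ by \eqref{eq:variation}. The third is at most $C\varepsilon$, by integration by parts on each of the boundedly many intervals where $\bar r$ is $C^1$. Thus $c\meas I\le C\varepsilon$, with $C$ independent of $\varepsilon$ and $R$. Letting first $R\to\infty$ and then $\varepsilon\to0$, we reach a contradiction.

Decompose $\Lambda$ into finitely many definable $C^2$ submanifolds. By the claim, the canonical one-form $\ip{z}{dr}$ of $T^*S^{N-1}$ vanishes on each of them. So does its differential, which is the symplectic form. Each submanifold is therefore isotropic and has dimension at most $\frac12\dim T^*S^{N-1}=N-1$.
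\end{proof}

\section{Isolated zeros for the multi-neuron network}\label{appB}

We prove Lemma \ref{lem:isolated} by the following form of the Ax--Schanuel theorem.

\begin{theorem*}[Ax \cite{ax}]
Let $M\ge1$, and let $y_1,\dots,y_M\in t\,\C[[t]]$ be linearly independent over $\Q$. Then $\C(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})$ has transcendence degree at least $M+1$ over $\C$.
\end{theorem*}

\begin{proof}[Proof of Lemma \ref{lem:isolated}]
Put $d=n(n+1)$, so that $p=2d$. Let $c_\sigma=2$ for $\tanh$ and $c_\sigma=1$ for the sigmoid. Then $\sigma(x)$ is a rational function of $e^{c_\sigma x}$, and its poles are the odd multiples of $\pi\mathrm{i}/c_\sigma$.

Almost every $(A,\xi)$ has the following two properties.
\begin{itemize}
\item[(i)] The entries of $A$ and $\xi$ are algebraically independent over $\Q$.
\item[(ii)] Any $n$ or fewer columns of the matrix $(\sigma(a_l\cdot\xi^{(k)}))_{l,k}$ are linearly independent.
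\end{itemize}
Indeed, for (ii), take the inputs concerned and equally many rows $a_l$ to be the first standard basis vectors. The resulting square submatrix is $(\sigma(1)-\sigma(0))I+\sigma(0)\mathbf 1\mathbf 1^\top$, which is invertible. Its determinant is thus a nonzero analytic function of $(A,\xi)$.

Assume (i) and (ii), and suppose that $I$ is an accumulation point of $Z_b$. By the curve selection lemma for real analytic sets, $Z_b$ contains a nonconstant analytic arc $g(t)$ with $g(0)=I$. Let $X(t)\in\R^{n\times(n+1)}$ be the first $n$ rows of $g(t)-I$.

Let $\Gamma$ be the $\Q$-linear span of the vectors $\hat\xi^{(k)}$. Since $\Gamma$ is countable, we can choose $B=X(t_0)\ne0$ such that, for $v\in\Gamma$, the equality $Bv=0$ implies $Xv\equiv0$.

The matrix $B$ has $d$ entries. By (i), a maximal set of entries of $A$ that is algebraically independent over $\Q(\xi,B)$ omits at most $d$ entries. It therefore contains $d$ complete rows, say $a_1,\dots,a_d$. Consequently, for $v_1,\dots,v_d\in\Gamma$,
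\begin{equation}\label{eq:generic}
\sum_{l=1}^da_l^\top Bv_l=0\quad\Longrightarrow\quad Bv_l=0\ \text{ and }\ Xv_l\equiv0\ \text{ for all }l .
\end{equation}

The functions $X\hat\xi^{(k)}$ generate a free abelian group. Choose $v^1,\dots,v^M\in\Gamma$ such that $Xv^1,\dots,Xv^M$ is a basis of it, and write $X\hat\xi^{(k)}=\sum_in_{ki}Xv^i$ with integers $n_{ki}$. By \eqref{eq:generic}, the $dM$ functions $y_{li}=a_l^\top Xv^i$, $l\le d$, are linearly independent over $\Q$. They vanish at $t=0$. For $l\le d$, define a rational function $Q_l$ of $M$ variables by
\[
Q_l(e^{c_\sigma Y_1},\dots,e^{c_\sigma Y_M})=\sum_kb_k\,\sigma\Bigl(a_l\cdot\xi^{(k)}+\sum_in_{ki}Y_i\Bigr).
\]
Since the arc lies in $Z_b$, this expression vanishes for $Y_i=y_{li}(t)$.

Suppose that no $Q_l$ is identically zero. Then $M\ge1$, and for each $l$ the functions $e^{c_\sigma y_{l1}},\dots,e^{c_\sigma y_{lM}}$ are algebraically dependent. Moreover, all $y_{li}$ are linear combinations of the $d$ entries of $X$. Thus the field generated by all $y_{li}$ and $e^{c_\sigma y_{li}}$ has transcendence degree at most $d+d(M-1)=dM$ over $\C$. This contradicts the theorem of Ax.

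Hence $Q_l\equiv0$ for some $l\le d$. Substituting $Y_i=z\,a_l^\top Bv^i$, we obtain an identity of meromorphic functions of $z$:
\[
\sum_kb_k\,\sigma(a_l\cdot\xi^{(k)}+z\delta_k)=0,\qquad\delta_k:=a_l^\top B\hat\xi^{(k)} .
\]
Among the indices with $b_k\ne0$, choose $k$ with $|\delta_k|$ largest. If $\delta_k\ne0$, the $k$th term has a pole at $z=(\pi\mathrm{i}/c_\sigma-a_l\cdot\xi^{(k)})/\delta_k$, and another term $k'$ must have the same pole. Comparing imaginary parts, we see that $\delta_{k'}/\delta_k$ is an odd integer, and hence equals $\pm1$. Comparing real parts then gives $a_l\cdot\xi^{(k')}=\pm a_l\cdot\xi^{(k)}$, contrary to (i).

Thus $\delta_k=0$ whenever $b_k\ne0$, and \eqref{eq:generic} gives $B\hat\xi^{(k)}=0$ for these $k$. By (i), any $n+1$ of the vectors $\hat\xi^{(k)}$ are linearly independent. As $B\ne0$, the vector $b$ has at most $n$ nonzero components. But $I\in Z_b$ then contradicts (ii).
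\end{proof}

\end{document}
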